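# Learning with a Single Trajectory under Doeblin's Condition: Sharp Exponents without Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study batch reinforcement learning from one stationary, exponentially mixing trajectory whose behaviour policy takes every action with probability at least $\pi_0$. Antos, Szepesvári and Munos stated a polynomial sample bound under smoothness conditions that do not involve the distribution of the data. We show that these conditions admit problems on which every algorithm needs a number of samples exponential in the horizon $H=1/(1-\gamma)$. We then determine what a condition of this kind can deliver. Suppose that $P(B|x,a)\le C\rho(B)+\theta$ for a known distribution $\rho$ and fixed, known $C$ and $\theta\in(0,1)$, which allows arbitrary jumps with probability $\theta$. Put $k=\lfloor C/(1-\theta)\rfloor$ and $\chi=1+\log(1/\pi_0)/\log(1/\theta)$. The learner is given a finite set of policies containing an optimal one, and a finite set of functions containing their values. Up to logarithmic factors, $H^{k\chi}\epsilon^{-\max\{2,\chi\}}$ samples suffice to find an $\epsilon H$-optimal policy, by a procedure that need not be computationally efficient. This many samples are also necessary when $k\ge2$ and $\epsilon$ is small but at least $e^{-H}$.**

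## I. Introduction

Performance bounds in batch reinforcement learning usually assume that the distribution $\nu$ of the data covers the states that other policies can reach [1]–[3]. When the data form a single trajectory, $\nu$ is the stationary distribution of an unknown system, and the assumption is hard to check. For this reason Antos, Szepesvári and Munos [1] introduced two constants, $K(\rho)$ and $K_\gamma(\rho)$, that depend only on the dynamics and on a distribution $\rho$ chosen by the user. Their main theorem includes a sample bound for fitted policy iteration that is polynomial in these constants.

This paper asks how far such $\nu$-free guarantees can go. The guarantee just described fails: both constants can be at most $6$ while $2^{H-2}$ samples are too few for any algorithm. This does not affect the bounds of [1] that involve $\nu$.

Our main contribution is to find the sample complexity, up to logarithmic factors, under a classical $\nu$-free condition, that of Doeblin [4]. With finite realizable classes, and in the parameter range of Theorem 1, its degree in the horizon is

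$$\left\lfloor \frac{C}{1-\theta}\right\rfloor\left(1+\frac{\log(1/\pi_0)}{\log(1/\theta)}\right).$$

The first factor counts the disjoint regions in which a controller can hold the state. The second is the cost of crossing from one region to the next by random actions. For example, if $C=1$, $\theta=1/2$ and $L$ actions are sampled uniformly, the degree is $2+2\log_2L$. Thus the number of actions enters the exponent.

The main difficulty is that, under Doeblin's condition, the density of the $m$-step state distribution with respect to $\nu$ can grow exponentially in $m$. We show that no policy can nevertheless raise the probability of a set $B$ in $m$ steps above $m^{k-1}\nu(B)^{1/\chi}$, up to logarithmic factors.

Section II fixes the notation and Section III describes the learning procedure. Section IV states and proves the main result. Section V gives the counterexample, a valid $\nu$-free bound for the algorithm of [1], and a comparison with earlier work. Section VI concludes.

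## II. Notation

We consider a Markovian Decision Problem (MDP) with a Borel state space $\mathcal X$, actions $\mathcal A=\{a_1,\dots,a_L\}$, $L\ge2$, transition kernel $P$ and discount factor $\gamma$. We write $H=1/(1-\gamma)$ and $(Pf)(x,a)=\int f(y)P(dy|x,a)$. For a measure $\mu$ we write $\mu f=\int f\,d\mu$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meaning. Expectation under a possibly history-dependent policy $\pi$ is denoted by $\mathbb E^\pi_x$ or $\mathbb E^\pi_\nu$, according to whether $X_0=x$ or $X_0\sim\nu$.

*Assumption 1 (MDP Regularity):* The rewards lie in $[0,1]$ and $H\ge2$. There are a probability measure $\rho$ and constants $C>0$, $\theta\in(0,1)$ such that

$$P(B|x,a)\le C\rho(B)+\theta\quad\text{for all }x,a\text{ and measurable }B. \tag{1}$$

For instance, (1) holds if a part of mass $1-\theta$ of each next-state distribution has density at most $C$ with respect to $\rho$. The remaining part is unrestricted. Taking $B=\mathcal X$ shows that $C+\theta\ge1$. Integrating (1) over level sets gives

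$$Pf\le C\rho f+\theta\sup f\quad\text{for bounded }f\ge0. \tag{2}$$

The behaviour policy is $\pi_b$, and $\pi_0\in(0,1/L]$ is a lower bound on its action probabilities. Throughout,

$$k=\left\lfloor\frac{C}{1-\theta}\right\rfloor,\quad \Lambda=\log\frac1\theta,\quad \chi=1+\frac{\log(1/\pi_0)}{\Lambda},\quad q=\max\{2,\chi\},\quad \ell(\eta)=2+\log\frac1\eta .$$

A *constant* is a positive number depending only on $C,\theta,\pi_0$. The signs $\lesssim$ and $\gtrsim$ hide constants.

## III. Algorithm

The input consists of the transitions $\{(X_t,A_t,R_t,X_{t+1})\}_{1\le t\le N}$, a finite set $\Pi$ of deterministic stationary policies, and a finite set $\mathcal V$ of measurable functions $\mathcal X\to[0,H]$. The procedure also receives $\rho,C,\theta,\pi_0$, an accuracy $\epsilon$ and a subsample size $n\le N$. Let $\epsilon'=\epsilon/24$.

We first make the problem finite. Round each $V\in\mathcal V$ down to a multiple of $\epsilon'$, obtaining $\bar V$. Let $\bar{\mathcal X}$ be the finite partition of $\mathcal X$ generated by all $\bar V$ and all $\pi\in\Pi$. Replace each observed state by its cell, and each reward $R_t$ by a Bernoulli variable with mean $R_t$. The number of cells will not enter the sample bound.

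Let $\mathcal W$ be the set of distributions $w$ of $(x,a,r,x')\in\bar{\mathcal X}\times\mathcal A\times\{0,1\}\times\bar{\mathcal X}$ under which $x$ and $x'$ have the same law $\nu_w$ and

$$w(x,a)\ge\pi_0\nu_w(x),\qquad w(x,a,\,x'\in B)\le w(x,a)\,(C\rho(B)+\theta)$$

for all $x$, $a$ and all unions of cells $B$. For $\pi\in\Pi$, $V\in\mathcal V$ and an integer $0\le j\le1/\epsilon'$, the *hypothesis* $\mathcal W(\pi,V,j)$ consists of those $w\in\mathcal W$ for which $|\nu_w\bar V/H-j\epsilon'|\le\epsilon'$ and

$$\Big|\sum_{r,x'}w(x,\pi(x),r,x')\big(r+\gamma\bar V(x')-\bar V(x)\big)\Big|\le4\epsilon'\,w(x,\pi(x))\quad\text{for all }x. \tag{3}$$

All these constraints are linear in $w$, so every hypothesis is convex. Empty hypotheses are discarded. The procedure is as follows.

1. Keep $n$ transitions spaced $\lfloor N/n\rfloor$ steps apart.
2. For each $\pi\in\Pi$, test $\mathcal W(\pi,V,j)$ against $\mathcal W(\pi,V',j')$ whenever $j'-j\ge11$, using Proposition 5 below.
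3. For each $\pi$, pick a hypothesis that wins all its tests and set $\hat J(\pi)=j\epsilon'$. If there is none, set $\hat J(\pi)=0$.
4. Return a maximizer of $\hat J$.

## IV. Main Result

*Assumption 2 (Sample Path Properties):* The data are generated by a stationary policy with $\pi_b(a|x)\ge\pi_0$ for all $x,a$. The process $X_t$ is stationary, with $X_t\sim\nu$.

We write $\beta_m$ for the $\beta$-mixing coefficients of the sequence of transitions, as in [1]. A learner maps the data to a stationary, possibly randomized, policy $\hat\pi$. Its normalized loss is

$$\mathcal L(\hat\pi)=\nu(V^*-V^{\hat\pi})/H .$$

*Assumption 3 (Realizability):* The set $\Pi$ contains an optimal policy. For every $\pi\in\Pi$ there is $V\in\mathcal V$ with $\|V-V^\pi\|_\infty\le\epsilon/24$.

***Theorem 1:*** Fix $C,\theta,\pi_0$. There are constants $c,c',\epsilon_0$ with the following properties.

(a) Let $\epsilon,\delta\in(0,1/2]$, let Assumptions 1–3 hold, and put

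$$n=\left\lceil c\,\frac{H^{k\chi}}{\epsilon^{q}}\,\log^{3q}\frac H\epsilon\;\log\frac{|\Pi||\mathcal V|}{\epsilon\delta}\right\rceil .$$

If $N\ge n$ and $n\beta_{\lfloor N/n\rfloor}\le\delta/2$, the procedure of Section III satisfies $\mathbb P(\mathcal L(\hat\pi)>\epsilon)\le\delta$.

(b) Let $k\ge2$, $H\ge2$ and $e^{-H}\le\epsilon\le\epsilon_0$. There are two MDPs, with $\lesssim\log(H/\epsilon)$ states, that satisfy Assumptions 1–3 with the same $\rho,\pi_b,\nu,\Pi,\mathcal V$, where $|\Pi|\le2$, $|\mathcal V|\le4$ and $\beta_m\le2^{1-m}$. Any learner that achieves $\mathbb P(\mathcal L(\hat\pi)>\epsilon)\le1/4$ on both needs

$$N\ge c'\,H^{k\chi}\epsilon^{-q}.$$

Under exponential mixing, the condition in (a) holds with $N/n$ polylogarithmic in $n/\delta$. The two bounds then agree up to logarithmic factors. The exponent of $1/\epsilon$ exceeds $2$ exactly when $\theta>\pi_0$.

### A. Bounds on the Future State Distributions

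The first lemma is the core of the proof. If a function grows by at most a fixed factor per step in expectation, then a suitable power of it grows only polynomially. Let $p_0=\Lambda/(2\Lambda\chi+1)$ and $\bar\kappa=2/\pi_0$.

***Lemma 2:*** Let (1) hold. Let $\kappa\in[2,\bar\kappa]$ and $p\in[p_0,1/\chi]$ satisfy $\lambda:=\theta(\kappa/\theta)^p<1$. Let $g$ be measurable, with $0<\inf g\le\sup g<\infty$ and $(Pg)(x,a)\le\kappa g(x)$ for all $x,a$. Then for every policy $\pi$, state $x$ and $m\ge0$,

$$\mathbb E_x^\pi\, g(X_m)^p\lesssim\frac{(m+1)^{k-1}}{1-\lambda}\,g(x)^p .$$

*Proof:* We construct a function $G$, comparable to $g^p$, that contracts in expectation outside at most $k$ bounded ranges of $\log g$.

*Step 1: constants.* By the definition of $k$, $u:=\theta+C/(k+1)<1$. Choose a constant $\sigma_0<\min\{p_0,1-1/\chi\}$ with $\bar\kappa^{\sigma_0}u^{1-\sigma_0}<1$. Then choose a constant $D$ such that

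$$\lambda_0:=\bar\kappa^{\sigma_0}u^{1-\sigma_0}+e^{-\sigma_0D}+\bar\kappa e^{-(1-\sigma_0)D}<1 .$$

Put $\alpha=\kappa/\theta$. For $\sigma\in[\sigma_0,1/\chi]$ define

$$\psi_\sigma(z)=\big(e^{\sigma z}-\sigma\alpha^{\sigma-1}e^z\big)^+ .$$

Its maximum is $(1-\sigma)\alpha^\sigma$, attained at $e^z=\alpha$. It vanishes for $z\ge\log\alpha+\log(1/\sigma)/(1-\sigma)$, and this threshold is bounded by a constant. Hence $\psi_\sigma(z)\le c_1e^{-\sigma_0|z|}$ for a constant $c_1$.

Finally, put $c_2=3(1+\bar\kappa)/\sigma_0^2$ and choose a constant $b\le\sigma_0/2$ with $c_2b\le\min\{\theta/4,(1-\lambda_0)/2\}$.

*Step 2: the function $G$.* Let $\bar\rho$ be the image of $C\rho$ under $\log g$. This is a measure of mass $C$ on $\mathbb R$. Define

$$\omega(y)=\int e^{-b|y-y'|}\bar\rho(dy'),\qquad s(y)=\min\Big\{p-\sigma_0,\ \frac{4c_1}{\theta}\omega(y)\Big\},$$

$$\Phi(y)=py-\int_{-\infty}^ys(t)\,dt,\qquad G=e^{\Phi(\log g)} .$$

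Since $\int s\le8c_1C/(\theta b)$, we have $g^p\lesssim G\le g^p$. Also $\Phi'\in[\sigma_0,p]$, and $e^{-b|z|}s(y)\le s(y+z)\le e^{b|z|}s(y)$.

Fix $(x,a)$ and write $y=\log g(x)$, $s=s(y)$, $\sigma=p-s$. Let $Z=\log g(X')-y$ with $X'\sim P(\cdot|x,a)$, so that $\mathbb Ee^Z\le\kappa$. The bounds on $s(y+z)$ give

$$|\Phi(y+z)-\Phi(y)-\sigma z|\le s\,b\,z^2e^{b|z|}.$$

Both $\Phi(y+z)-\Phi(y)$ and $\sigma z$ are at most $z^+-\sigma_0|z|$. Moreover $z^2e^{-\sigma_0|z|/2}\le3/\sigma_0^2$ and $\mathbb Ee^{Z^+}\le1+\bar\kappa$. Using the mean value theorem for the exponential, we obtain

$$\frac{(PG)(x,a)}{G(x)}\le\min\big\{1+\bar\kappa,\ \ \mathbb Ee^{\sigma Z}+c_2bs\big\}. \tag{4}$$

*Step 3: contraction.* Call $y\in\mathbb R$ *heavy* if $\bar\rho([y-D,y+D])>C/(k+1)$. Call a state $x$ heavy if $\log g(x)$ is heavy. We claim that at every state that is not heavy,

$$PG\le\bar\lambda G,\qquad\text{where }\bar\lambda=\max\{\lambda,(1+\lambda_0)/2\}. \tag{5}$$

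Suppose first that $s=4c_1\omega(y)/\theta$. We have $e^{\sigma Z}\le\sigma\alpha^{\sigma-1}e^Z+\psi_\sigma(Z)$. Applying (2) to the second term gives

$$\mathbb Ee^{\sigma Z}\le\sigma\alpha^{\sigma-1}\kappa+\theta(1-\sigma)\alpha^\sigma+c_1\omega(y)=\lambda\alpha^{-s}+\theta s/4 .$$

Now $\alpha^{-s}\le2^{-s}\le1-s/2$ and $\lambda\ge\theta$. So the right-hand side is at most $\lambda-\theta s/4$, and (4) gives (5).

Otherwise $\sigma=\sigma_0$. As $y$ is not heavy, (1) gives $\mathbb P(|Z|\le D)\le u$. Split the expectation over the events $|Z|\le D$, $Z<-D$ and $Z>D$, using Hölder's inequality on the first. This yields $\mathbb Ee^{\sigma_0Z}\le\lambda_0$, and (4) again gives (5).

*Step 4: the heavy states.* Take a maximal family of heavy points $y_1<\dots<y_j$ with gaps larger than $2D$. The intervals $[y_i-D,y_i+D]$ are disjoint, so $j\le k$. By maximality, every heavy point is within $2D$ of some $y_i$. Put $t_i=e^{\Phi(y_i-2D)}$. Then every heavy state satisfies $t_l\le G(x)\le e^{4D}t_l$ for some $l$.

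Let $G_0=0$, $G_i=\min\{G,t_i\}$ and $c_3=(1+\bar\kappa)e^{4D}$. We claim that

$$PG_i\le G_i+c_3G_{i-1}\quad(1\le i\le j),\qquad PG\le\bar\lambda G+c_3G_j . \tag{6}$$

The first inequality is trivial where $G\ge t_i$. Where $G<t_i$ and the state is not heavy, it follows from (5). At a heavy state with $G<t_i$ we have $l<i$, so (4) gives $PG\le c_3t_l\le c_3G_{i-1}$. The second inequality follows from (4) and (5) in the same way.

Since (6) holds for all actions, induction on $i$ gives $\mathbb E_x^\pi G_i(X_m)\le(1+c_3m)^{i-1}G(x)$. The second inequality of (6) then yields

$$\mathbb E_x^\pi G(X_m)\le\Big(1+\frac{c_3(1+c_3m)^{k-1}}{1-\bar\lambda}\Big)G(x).$$

As $1-\bar\lambda\gtrsim1-\lambda$, the lemma follows. ∎

The behaviour policy supplies a function $g$ for every event that is rare in the data.

***Lemma 3:*** Let (1) and Assumption 2 hold, and let $\eta\in(0,1]$. Let $f:\mathcal X\times\mathcal A\to[0,1]$ have mean at most $\eta$ under $X\sim\nu$, $A\sim\pi_b(\cdot|X)$. Then for every policy $\pi$ and $m\ge0$,

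$$\mathbb E_\nu^\pi f(X_m,A_m)\lesssim(m+1)^{k-1}\,\ell(\eta)^2\,\eta^{1/\chi}. \tag{7}$$

Consequently,

$$\sum_{m\ge0}\gamma^m\,\mathbb E_\nu^\pi f(X_m,A_m)\lesssim\ell(\eta)^2\,(H^{k\chi}\eta)^{1/\chi}. \tag{8}$$

*Proof:* Write $\ell=\ell(\eta)$ and $\bar f(x)=\sum_a\pi_b(a|x)f(x,a)$. Let $P_b$ be the state transition kernel of $\pi_b$, and put

$$g=\eta+\sum_{t\ge0}e^{-t/\ell}P_b^t\bar f .$$

Then $P_bg\le e^{1/\ell}g$, so $Pg\le\kappa g$ with $\kappa=e^{1/\ell}/\pi_0\in[2,\bar\kappa]$. By stationarity, $\nu g\le(2+\ell)\eta\le2\ell\eta$. Choose

$$p=\frac{\Lambda(1-1/\ell)}{\Lambda\chi+1/\ell}\in[p_0,1/\chi].$$

Since $\log(\kappa/\theta)=\Lambda\chi+1/\ell$, we get $\lambda=\theta^{1/\ell}\le1-(1-\theta)/\ell$. Also $1/\chi-p\lesssim1/\ell$, so $\eta^p\lesssim\eta^{1/\chi}$.

We have $\pi_0f\le\bar f\le\bar f^{\,p}\le g^p$. Lemma 2 and Jensen's inequality therefore bound the left-hand side of (7) by a constant times $\ell\,(m+1)^{k-1}(2\ell\eta)^p$. This proves (7). Inequality (8) follows because $\sum_m\gamma^m(m+1)^{k-1}\lesssim H^k$. ∎

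### B. Propagation of Errors

Each $w\in\mathcal W$ defines a finite MDP with reward and transition law $w(r,x'|x,a)$, together with a behaviour policy $w(a|x)$. At states with $\nu_w(x)=0$ we use zero reward, next-state law $\rho$ and uniform actions. This MDP satisfies (1) and Assumption 2, with stationary law $\nu_w$.

Let $V_w^\pi$ be its value function and let $J_w(\pi)=\nu_wV_w^\pi/H$. We write $h(w,w')=\|\sqrt w-\sqrt{w'}\|_2$ for the Hellinger distance.

***Lemma 4:*** Let $w,w'\in\mathcal W$ and $\eta\in(0,1]$, with $h(w,w')^2\le\eta$. For every deterministic stationary policy $\pi$ on $\bar{\mathcal X}$,

$$|J_w(\pi)-J_{w'}(\pi)|\lesssim\ell(\eta)^3\,(H^{k\chi}\eta)^{1/q}.$$

*Proof:* Put $\ell=\ell(\eta)$ and $\zeta=(H^{k\chi}\eta)^{1/2}$. The left-hand side is at most $1$, so we may assume $\zeta\le1$.

Let $S,S'$ be the conditional laws of $(r,x')$ given $(x,a)$ in the two MDPs, and let $h=h(x,a)$ be their Hellinger distance. Write $\sqrt{w(x,a)}(\sqrt S-\sqrt{S'})$ as

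$$\big(\sqrt{w(x,a)S}-\sqrt{w'(x,a)S'}\big)+\big(\sqrt{w'(x,a)}-\sqrt{w(x,a)}\big)\sqrt{S'}.$$

Each term has $\ell^2$-norm at most $\sqrt\eta$, since taking marginals does not increase the Hellinger distance. Hence $\sum_{x,a}w(x,a)h(x,a)^2\le4\eta$.

Let $\mu$ be the discounted occupation measure of $\pi$ in the MDP $w$, started from $\nu_w$. It has mass $H$. Markov's inequality and (8) give

$$\mu(h^2)\lesssim\ell^2\zeta^{2/\chi},\qquad \mu(h>t)\lesssim\ell^2(\zeta/t)^{2/\chi}\quad(0<t\le\sqrt2). \tag{9}$$

Let $U=V_{w'}^\pi/H$, $Y=(1-\gamma)r+\gamma U(x')$ and $d=Y-U(x)\in[-1,1]$. At the pair $(x,\pi(x))$ put $\bar d=\mathbb E_Sd$ and $v=\mathbb E_Sd^2$, and note that $\mathbb E_{S'}d=0$. Let $\Gamma=\mu|\bar d|$. By telescoping, $\mu\bar d=J_w(\pi)-\nu_wU$. Since $|\nu_wU-\nu_{w'}U|\le\sqrt\eta$,

$$|J_w(\pi)-J_{w'}(\pi)|\le\Gamma+\sqrt\eta. \tag{10}$$

The identity $S-S'=2\sqrt S(\sqrt S-\sqrt{S'})-(\sqrt S-\sqrt{S'})^2$ and the Cauchy–Schwarz inequality give

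$$|\bar d|\le2h\sqrt v+h^2.$$

We bound the total variance in the manner of [12]. We have $d^2=Y^2-U(x)^2-2U(x)d$ and $Y^2\le1-\gamma+\gamma U(x')^2$. Telescoping once more,

$$\mu v\le1-\nu_w(U^2)+2\Gamma\le(1+\Gamma)^2 .$$

Now write $\mu(h\sqrt v)=\int_0^{\sqrt2}\mu(\sqrt v\,\mathbb I_{\{h>t\}})\,dt$. Use Cauchy–Schwarz for $t\le\zeta$, and $v\le1$ for $t>\zeta$. By (9),

$$\mu(h\sqrt v)\lesssim(1+\Gamma)\,\ell\int_0^\zeta(\zeta/t)^{1/\chi}dt+\ell^2\int_\zeta^{\sqrt2}(\zeta/t)^{2/\chi}dt .$$

The first integral equals $\zeta\chi/(\chi-1)$. In the second, the integrand is at most $(\zeta/t)^{2/q}\le\sqrt2\,\zeta^{2/q}/t$, so the integral is at most $\sqrt2\,\ell\zeta^{2/q}$.

Altogether, $\Gamma\le c_4\ell^3\zeta^{2/q}(1+\Gamma)$ for a constant $c_4$. If $c_4\ell^3\zeta^{2/q}>1/2$, the lemma is trivial. Otherwise $\Gamma\le2c_4\ell^3\zeta^{2/q}$, and (10) completes the proof. ∎

### C. Proof of the Upper Bound

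We use the following classical result.

***Proposition 5 (Le Cam [8], Birgé [9]):*** Let $\mathcal P,\mathcal P'$ be convex sets of distributions on a finite set, with $h(w,w')^2\ge\eta$ for all $w\in\mathcal P$ and $w'\in\mathcal P'$. There is a test based on $n$ i.i.d. observations whose error probability is at most $e^{-n\eta/2}$ under every member of $\mathcal P\cup\mathcal P'$.

*Proof of Theorem 1(a):* Let $w\in\mathcal W(\pi,V,j)$. The support of $\nu_w$ is closed under all actions, and on it (3) bounds the Bellman residual of $\bar V$ by $4\epsilon'$. Hence $|J_w(\pi)-j\epsilon'|\le5\epsilon'$. Members $w,w'$ of two hypotheses that are tested against each other thus satisfy $|J_w(\pi)-J_{w'}(\pi)|\ge\epsilon'$.

Take $\eta=c_5H^{-k\chi}\epsilon^q\log^{-3q}(H/\epsilon)$. For a small enough constant $c_5$, the bound of Lemma 4 is less than $\epsilon'$. Therefore $h(w,w')^2>\eta$ for all such pairs.

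Let $w^*$ be the true law of a discretized transition. Assumptions 1 and 2 give $w^*\in\mathcal W$. For each $\pi\in\Pi$, Assumption 3 provides $V$ with $\|\bar V-V^\pi\|_\infty\le2\epsilon'$. The Bellman residual of $\bar V$ is then at most $4\epsilon'$ at every state. So $w^*\in\mathcal W(\pi,V,j^*)$ for some $j^*$, and $|j^*\epsilon'-\nu V^\pi/H|\le2\epsilon'$.

The law of the subsample is within $n\beta_{\lfloor N/n\rfloor}\le\delta/2$ in total variation of $n$ independent draws from $w^*$ [13]. By Proposition 5, these true hypotheses, one for each $\pi$, win all their tests except with probability at most

$$\delta/2+|\Pi||\mathcal V|(1+1/\epsilon')\,e^{-n\eta/2}.$$

This is at most $\delta$ if $c$ is large enough. When they all win, the index selected for each $\pi$ is within $10$ of $j^*$. Hence $|\hat J(\pi)-\nu V^\pi/H|\le12\epsilon'$ for all $\pi\in\Pi$, and $\mathcal L(\hat\pi)\le24\epsilon'=\epsilon$. ∎

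### D. Proof of the Lower Bound

The hard problem is a combination lock with $k$ checkpoints. A wrong action sends the state back to the start, whereas bad luck sends it only to the last checkpoint.

*Proof of Theorem 1(b):* Let $\alpha\in[\epsilon,1/2]$ and $\Delta\in(0,1/4]$; they are chosen at the end. Let $n_1,n_2$ be the least integers with $H\theta^{n_1}\le1/2$ and $H\theta^{n_2}\le\alpha$. Put $y=(k-1)n_1$ and $z=y+n_2$.

The states are $0,1,\dots,z$, and the checkpoints are $0,n_1,\dots,(k-1)n_1$. The reward is $\mathbb I_{\{x\ge y\}}$. For $\xi=\pm1$, the transitions are as follows.

- At $x<z$, action $a_1$ leads to $x+1$ with probability $\theta$, and otherwise to the largest checkpoint not exceeding $x$. Every other action leads to $0$.
- At $z$, the next state is $y$ or $0$. It is $y$ with probability $1/2+\xi\Delta(1-\pi_0)$ under $a_1$, and $1/2-\xi\Delta\pi_0$ under the other actions.

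The behaviour policy takes $a_1$ with probability $\pi_0$ and divides the rest equally among the other actions. Let $\Pi$ contain an optimal policy of each MDP, and let $\mathcal V$ contain the values of these policies in both.

Let $\rho$ be uniform on the checkpoints. Every next-state law is a mixture of laws that put mass at least $1-\theta$ on one checkpoint. Since $C/k\ge1-\theta$, condition (1) holds.

*The data.* The kernel $P_b$, and hence $\nu$, does not depend on $\xi$. From every state, $P_b$ moves to $0$ with probability at least $1/2$. Thus $\nu(0)\ge1/2$ and $\beta_m\le2^{1-m}$.

If $x+1$ is not a checkpoint, then $\nu(x+1)=\theta\pi_0\nu(x)$. If it is, balancing the flow into and out of $\{x+1,\dots,z\}$ gives $\nu(x+1)\le2\theta\pi_0\nu(x)$. As $\theta\pi_0=\theta^\chi$,

$$\nu(z)\le2^{k-1}\theta^{\chi z}\le\alpha^\chi H^{-k\chi}.$$

The two MDPs differ only at $z$, where their probabilities lie in $[1/4,3/4]$ and differ by at most $2\Delta$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data satisfies

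$$\mathrm{KL}\le22\,N\Delta^2\alpha^\chi H^{-k\chi}. \tag{11}$$

*The optimal values.* Realize the forward moves by independent coins with success probability $\theta$, one per time step. Let $T_n$ be the time needed for $n$ consecutive successes. Conditioning on the first failure gives

$$\varphi(n):=\mathbb E\gamma^{T_n}=\frac{(1-\gamma\theta)H(\gamma\theta)^n}{1+\gamma(1-\theta)H(\gamma\theta)^n}.$$

Since $\alpha\ge e^{-H}$, we have $n_1,n_2\lesssim H$, and so $\gamma^{n_1},\gamma^{n_2}\gtrsim1$. It follows that $\varphi(n_1)\gtrsim1$ and $\varphi(n_2)\gtrsim\alpha$. Both are at most $1/2$.

Let $v_0=V^*(0)$ and $v_1=V^*(y)$ in either MDP. Reaching $y$ from $0$ requires a run of $n_1$ successes, so $v_0\le v_1/2$. Always taking $a_1$ shows that $v_1\ge H(1-\varphi(n_2))\ge H/2$ and that $v_0\ge\varphi(n_1)^{k-1}v_1$. Hence, for a constant $c_6$,

$$v_1-v_0\ge H/4,\qquad v_0\ge c_6H .$$

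Consider the gaps $V^*(x)-Q^*(x,a)$. On $\{y,\dots,z\}$ we have $V^*\ge1+\gamma v_0\ge v_0$. So for $y\le x<z$, every $a\ne a_1$ has gap at least $\gamma(1-\theta)(v_1-v_0)\ge(1-\theta)H/8$. At $z$, each action has gap $\gamma\Delta(v_1-v_0)\ge\Delta H/8$ in one of the two MDPs.

*No policy is good in both MDPs.* Run a policy $\pi$ from $0$. Let $\tau$ be the hitting time of $y$, and let $\tau'$ be the first $t\ge\tau$ with $X_t=z$ or $A_t\ne a_1$. The law of the path up to and including $A_{\tau'}$ does not depend on $\xi$.

If $\mathbb E\gamma^\tau\le c_6/2$, then $V^*(0)-V^\pi(0)\ge c_6H/2$ in both MDPs. Otherwise $\mathbb E\gamma^{\tau'}\ge\varphi(n_2)\,\mathbb E\gamma^\tau\gtrsim\alpha$, because $\tau'$ occurs no later than the end of the first run of $n_2$ successes after $\tau$.

Now $V^*(0)-V^\pi(0)$ is the expected discounted sum of the gaps. The gaps at time $\tau'$ in the two MDPs add up to at least $(1-\theta)\Delta H/8$. Using $\nu(0)\ge1/2$, we obtain in either case

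$$\mathcal L_+(\pi)+\mathcal L_-(\pi)\ge c_7\,\alpha\Delta \tag{12}$$

for a constant $c_7\le1$.

*Conclusion.* Let $\epsilon_0=c_7/24$ and require $\alpha\Delta=3\epsilon/c_7$. By (12), a successful learner identifies $\xi$ with error probability at most $1/4$. Pinsker's inequality then gives $\mathrm{KL}\ge1/2$. By (11), the choice $\alpha=1/2$ yields $N\gtrsim H^{k\chi}\epsilon^{-2}$, and the choice $\Delta=1/4$ yields $N\gtrsim H^{k\chi}\epsilon^{-\chi}$. ∎

## V. Discussion

### A. Smoothness Conditions

In [1], $K(\rho)$ and $K_\gamma(\rho)$ are the least numbers such that, for all stationary $\pi$,

$$\rho P^\pi\le K(\rho)\rho,\qquad(1-\gamma)\rho(I-\gamma P^\pi)^{-1}\le K_\gamma(\rho)\rho .$$

Here $P^\pi$ acts on state-action pairs. Distributions and $L^2$-norms on $\mathcal X$ are extended to pairs by taking uniform actions.

Theorem 1 of [1] asserts that $\|Q^*-Q^{\hat\pi}\|_\rho$ can be made small with $N$ polynomial in these two numbers, the horizon, and the accuracy, mixing, exploration and capacity parameters. No such polynomial exists.

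***Proposition 6:*** For every integer $H\ge2$ there are two MDPs with $H+1$ states, two actions and rewards in $[0,1]$, and a distribution $\rho$, with the following properties. Both MDPs have $K(\rho),K_\gamma(\rho)\le6$. Under uniform actions, $\nu$ has full support and $\beta_m\le2^{1-m}$. If $N\le2^{H-2}$, every learner has $\|Q^*-Q^{\hat\pi}\|_\rho\ge H/100$ with probability at least $3/8$ on one of them.

*Proof:* The states are $0,\dots,H$, and $a_2$ always leads to $0$. At $0$, action $a_1$ leads to $1$ with probability $1/H$ and otherwise stays at $0$. At $x\ge1$ it leads to $\min\{x+1,H\}$. The reward is $(1+\xi)/2$ at state $H$, where $\xi=\pm1$, and $1/2$ elsewhere. The claims about $\nu$ and $\beta_m$ are immediate.

Let $\rho$ give mass $1/3$ to each end and spread the rest uniformly. Under any policy started from $\rho$, induction on time shows that each interior state $x$ has probability at most $1/H\le3\rho(x)$. The state law is therefore always at most $3\rho$. Accounting for the action costs another factor of $2$.

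For a stationary policy started at $0$, let $t$ be the expected discounted time spent at state $H$. Its largest value is $t^*=H\gamma^H/(1+\gamma)\ge H/8$. The losses at $0$ in the two MDPs are $(t^*-t)/2$ and $t/2$, so one of them is at least $H/32$. In that MDP, $(Q^*-Q^{\hat\pi})(x,a_2)\ge H/64$ for all $x$, and hence $\|Q^*-Q^{\hat\pi}\|_\rho\ge H/100$.

The two data sets can be coupled to agree unless state $H$ is visited, and $\nu(H)\le2^{-H}$. Their total variation distance is thus at most $1/4$, so the two failure probabilities add up to at least $3/4$. ∎

In this example, the set of all functions bounded by $H$ is exactly invariant under the Bellman operators. Its pseudo-dimension and VC-crossing dimension are at most $H+1$, so the other hypotheses of [1] are met. The gap lies in inequality (10) of [1]: its proof needs small regression errors under $\rho$, while the data control them under $\nu$.

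Doeblin's condition restores a polynomial guarantee for the same algorithm, if performance is measured under $\nu$. Let $\hat\pi_K$ be its output after $K$ outer iterations of $M$ inner steps each, using functions bounded by $H$. Let $\varepsilon_i^m=Q_i^{m+1}-T^{\hat\pi_i}Q_i^m$ be the regression errors, where $T^\pi$ is the policy evaluation operator.

***Proposition 7:*** Let Assumptions 1 and 2 hold and let $\eta\in(0,1]$. If $\|\varepsilon_i^m\|_\nu^2\le\eta H^2$ for all $i,m$, then

$$\|Q^*-Q^{\hat\pi_K}\|_\nu\lesssim H^{(k+7)/2}\,\ell(\eta)\,\eta^{1/(2\chi)}+H^3\gamma^{\min\{K,M\}} .$$

*Proof:* The display following (11) in [1] bounds $Q^*-Q^{\hat\pi_K}$ pointwise by $O(H^3\gamma^{\min\{K,M\}})$ plus

$$\sum_{i<K}\sum_{m<M}(\gamma P^{\pi^*})^{K-i-1}\,\gamma F_i\,(\gamma P^{\hat\pi_i})^{M-m-1}|\varepsilon_i^m|,$$

where $F_i=P^{\hat\pi_{i+1}}(I-\gamma P^{\hat\pi_{i+1}})^{-1}(I+\gamma P^{\hat\pi_i})+P^{\pi^*}$.

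Expand the inverse as a series. For each $j\ge1$ there are at most $3j^2$ terms with $j$ kernels, each of weight $\gamma^j$. Apply Jensen's inequality, and then (7) to $(\varepsilon_i^m)^2/(4LH^2)$. Each such term has norm $\lesssim\gamma^jH(j+1)^{(k-1)/2}\ell(\eta)\eta^{1/(2\chi)}$. Summing over $j$ gives the claim. ∎

Under the mixing, capacity and near-invariance assumptions of [1], its Lemma 6 makes the regression errors this small with polynomially many samples. That algorithm does not need to know $\rho$. For $k\ge2$, the proof of Theorem 1(b) shows that no analysis of it can give a degree in $H$ below $k\chi$.

Theorem 1(a) also covers problems outside the $\nu$-dependent conditions of [1]. Take $n_2=\infty$ in Section IV-D, and use $a_1$ for $m$ steps from $\nu$. The state $y+m$ then has at least $\pi_0^{-m}$ times its probability under $\nu$. So the top-Lyapunov exponent defined in [1] is at least $\log(1/\pi_0)$, and the coefficients $C_2(\nu,\nu)$ and $C_3(\nu,\nu)$ are infinite when $\gamma\ge\pi_0$.

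### B. Related Work

The closest sharp rates concern off-policy evaluation of the average reward. Mehrabi and Wager [6] work with polynomial tails of the density ratio, and they match a lower bound of Hu and Wager [5] when the policies contract total variation. An accuracy exponent of the form $\chi$, built from action overlap and the contraction rate, comes from that work.

Condition (1) forces such a contraction when $k=1$, since any two next-state laws are then within $C+2\theta-1<1$ of each other. For $k\ge2$ the target policies need not mix at all. The factor $m^{k-1}$ in Lemma 3 and the resulting degree $k\chi$ have no counterpart in [5], [6].

Sekhari et al. [7] showed that uniform exploration in rank-$d$ MDPs has sample complexity $H^{\Theta(d)}$. Their setting is agnostic, and their upper and lower exponents differ by a constant factor. Their lower bound uses a slowly advancing combination lock, a forerunner of ours; exponential lower bounds for random exploration go back to Whitehead [18]. We assume realizability, allow infinite rank and singular transitions, and obtain matching exponents. Liu and Brunskill [16] and Dann et al. [17] give sufficient conditions for random exploration in terms of covering times and the myopic exploration gap.

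Xie and Jiang [11] showed that realizability of $Q^*$ suffices when the transitions are dominated by the data distribution. The aggregation of states by candidate values is their idea. Realizability together with ordinary concentrability is not enough in general [14], and for policy evaluation this remains true with trajectory data [15]. Theorem 1(a) asks for the values of all candidate policies, but assumes no relation between $\rho$ and $\nu$.

Estimating a linear functional over a union of convex sets by pairwise tests follows Juditsky and Nemirovski [10]. Drift functions are a standard tool for Markov chains [19]. The new ingredient in Lemma 2 is a power of $g$ whose exponent is lowered in proportion to the nearby mass of $\rho$. This is what reaches the critical exponent $1/\chi$ with only logarithmic losses.

## VI. Conclusions

The constants $K(\rho)$ and $K_\gamma(\rho)$ do not give polynomial sample complexity from a single trajectory, whereas Doeblin's condition does. For finite realizable classes, known $\rho$ and exponential mixing, the sample complexity is $H^{k\chi}\epsilon^{-\max\{2,\chi\}}$ up to logarithmic factors, provided that $k\ge2$ and $e^{-H}\le\epsilon\le\epsilon_0$.

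We have not optimized the constants, which can be very large, and the lower bound does not cover $k=1$. It remains open whether the same rate can be attained by an efficient regression-based method, or without knowing $\rho$.
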